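# Stability and Overparameterization Remove Bad Local Minima in Koopman Learning with Linear Decoders

Claude

*Autonomous unpublished manuscript*

**Abstract.** Koopman models are usually trained by local search on a nonconvex simulation error. This paper determines the lifting dimension beyond which stable models have no bad local minima. We consider linear decoders and any number of trajectories in $\mathbb R^n$ that decay exponentially with time constant $\tau$. Errors are measured relative to an exponentially weighted norm of the data. Once the lifting dimension $N$ exceeds a constant times $n\tau^2\log(3/\varepsilon)+n\tau\log n$, every Schur stable local minimizer of the infinite-horizon loss has error at most $\varepsilon$. The same holds on a horizon $T$ for local minimizers with stability margin $8N\log T/T$. With one more logarithmic term, it also holds for embeddings that contain the state, provided the initial states span $\mathbb R^n$. For small $\varepsilon$, the order $n\tau^2\log(1/\varepsilon)$ is sharp. Stability cannot be dropped: for suitable data, unstable local minimizers with constant error occur up to $N\approx nT/3$. Finally, for free embeddings on the infinite horizon, a small regularizer reduces the dependence on $\tau$ to nearly linear and makes local search in output-normal coordinates succeed globally.

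## 1 Introduction

Learning a dynamical model from measured trajectories involves two questions. One is whether the model class contains a good model. The other is whether the training procedure will find it. For Koopman models, which lift the state to a larger space and propagate it linearly [8], the first question has received much more attention.

Stability is a natural property to impose on such models [9]. Fan, Yi, Rye, Shi and Manchester [3], building on [17], relate contraction to the existence of stable Koopman embeddings. They parameterize all Schur stable matrices without constraints and minimize a simulation error by a first-order method. They report that stable models outperform unconstrained ones, and that extra lifted coordinates help even though their existence theorem needs none. Their cost is nonconvex, and they give no guarantee on the local minima that are reached.

The closest guarantees concern linear systems and rational approximation. Uniqueness of stationary points is classical when the data come from a linear system of the order being fitted; see [13], and [1] for the matrix case. Hardt, Ma and Recht [5] prove that projected gradient descent identifies a linear system under a passivity-type condition, which they relax by adding states. For a scalar function whose singularities are finitely many poles and branch points, Baratchart, Stahl and Yattselev [2] obtain the asymptotic geometric error of irreducible $H^2$ critical points. Recent work obtains benign problems by replacing the powers of the system matrix with unstructured predictors [12, 14].

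These results do not cover Koopman learning. The data come from a nonlinear system, so in general no linear model of moderate order fits them exactly. They are vector valued, and then the interpolation conditions for stationarity [1, 15] do not force a small error (Remark 1). The horizon is often finite, and the embedding is often required to contain the state.

The main contributions are as follows.

1. For exponentially decaying data and linear decoders, we bound the loss at every stable local minimizer by a quantity that is exponentially small in the lifting dimension (Theorem 1). On a finite horizon, a small stability margin is required. The bound applies to the lifted simulation error and the direct parameterization of [3], rescaled to give that margin, when the network features of the samples are linearly independent (Proposition 1).

2. We show that the result fails without stability, and that the required dimension is sharp for small errors (Theorem 3). A good model exists in dimension of order $n\tau\log(1/\varepsilon)$. Making all stable local minima good costs one more factor of $\tau$.

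3. For free embeddings on the infinite horizon, we exclude bad valleys and give a small regularizer under which local search succeeds globally (Proposition 2 and Theorem 2).

*Notation.* We write $|\cdot|$ for the Euclidean and Frobenius norms, $\|\cdot\|_{\rm op}$ for the operator norm, and $r(A)$ for the spectral radius. The transpose is $A^\top$, whereas $A^T$ is a power. A real vector or matrix sequence $(u_t)_{t\ge0}$ is identified with $u(z)=\sum_t u_tz^t$, and
$$\|u\|_s^2:=\sum_t s^{2t}|u_t|^2,\qquad \|u\|:=\|u\|_1,\qquad \|u\|_\infty:=\sup_{|z|=1}|u(z)|.$$
The symbol $\int$ denotes the mean over the unit circle. Throughout, $\rho\in[\frac12,1)$ and $\tau:=1/(1-\rho)$.

## 2 Preliminaries

The system $x_{t+1}=f(x_t)$ on $\mathbb R^n$ is *contracting* with rate $\rho_0<1$ if there is a metric $a_1I\preceq M(x)\preceq a_2I$, with $a_1>0$, such that
$$Df(x)^\top M(f(x))Df(x)\preceq\rho_0^2M(x).$$
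Placing the equilibrium at the origin, we then have $|x_t|\le\sqrt{a_2/a_1}\,\rho_0^t|x_0|$.

The correlation of two sequences is $(u\star F)_t:=\sum_su_s^\top F_{t+s}$ for $t\ge0$. It is the analytic part of $u^*F$ on the circle. This description and the Cauchy–Schwarz inequality give, respectively,
$$\|u\star F\|\le\|u\|_\infty\|F\|,\qquad \|u\star F\|\le\sqrt\tau\,\|u\|_\rho\|F\|_{1/\rho}.\tag{1}$$

The *output-normal* pairs form the compact manifold
$$\mathcal V:=\{V=\operatorname{col}(C,A)\in\mathbb R^{(n+N)\times N}:V^\top V=I\}.$$
For an exponentially decaying sequence $F$ with $n$ rows, define
$$Z_F(V):=\sum_t(A^\top)^tC^\top F_t,\qquad \bar J_F(V):=\|F\|^2-|Z_F(V)|^2 .$$
We use three standard facts. Reducing $H^2$ approximation to lossless systems in this way is the approach of [1, 4].

**F1.** Every observable pair with $A$ Schur stable is similar, through a positive definite matrix, to a point of $\mathcal V$. At such a point, $\mathcal O:\xi\mapsto(CA^t\xi)_t$ is an isometry, and
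$$\|F-\mathcal OZ\|^2=\bar J_F(V)+|Z-Z_F(V)|^2 .$$

**F2.** Complete such a $V$ to an orthogonal matrix by $V_\perp=\operatorname{col}(D,B)$, and put $\Theta(z):=D+zC(I-zA)^{-1}B$. Then $\Theta$ is unitary on the circle and contractive in the disc. There is an orthogonal decomposition
$$F=\mathcal OZ_F+\Theta G,\qquad G:=\Theta\star F,\qquad \bar J_F(V)=\|G\|^2 .$$
Since $\|\Theta u\|_\rho\le\|u\|_\rho$, duality gives $\|G\|_{1/\rho}\le\|F\|_{1/\rho}$.

**F3.** For any $V\in\mathcal V$, the eigenvectors of $A$ with unimodular eigenvalues span a reducing subspace on which $C=0$. Let $\Pi$ be the orthogonal projection onto its complement. Then $\Pi Z_F=Z_F$, and the stable model $(A\Pi,C,Z_F)$ approximates $F$ with squared error $\bar J_F(V)$. The points with $A$ Schur stable are dense in $\mathcal V$.

## 3 Motivations and Problem Set

We are given $m$ trajectories $x^j_t$, $0\le t<T$, where $2\le T\le\infty$. They form the columns of $X_t\in\mathbb R^{n\times m}$, and we set $X_t=0$ for $t\ge T$. A Koopman model with a linear decoder predicts $CA^t\phi(x_0)$. Collecting the vectors $\phi(x_0^j)$ in $Z\in\mathbb R^{N\times m}$, its simulation error is
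$$J_T(A,C,Z):=\sum_{t<T}|X_t-CA^tZ|^2 .\tag{2}$$
For $T=\infty$, the matrix $A$ ranges over the Schur stable matrices. For finite $T$ it is arbitrary. We consider two model classes.

> **K1. Free embedding.** The parameters are $A$, $C$ and $Z$.
>
> **K2. State-inclusive embedding.** As in [3], $\phi(x)=\operatorname{col}(x,\psi(x))$. We take $C=[I\ \ 0]$ and $Z=\operatorname{col}(X_0,\Psi)$. The parameters are $A$ and $\Psi$.

**Assumption 1.** The weighted norm $\mu:=\|X\|_{1/\rho}$ is finite and nonzero. For K2, in addition, $X_0X_0^\top\succeq\sigma^2I$ with $\sigma>0$. We set $\chi:=1$ for K1 and $\chi:=\mu/\sigma\ge1$ for K2.

For trajectories of a contracting system with rate $\rho_0<\rho$, the ratio $\mu/|X_0|$ is bounded independently of $T$ and $m$. Neither invertibility of $f$ nor an exact Koopman embedding is needed.

A delay line that stores the first $\lfloor N/n\rfloor$ samples belongs to both classes. Hence
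$$\inf J_T\le\rho^{2\lfloor N/n\rfloor}\mu^2,\tag{3}$$
and a dimension of order $n\tau\log(1/\varepsilon)$ suffices for a good model to exist. We study the corresponding questions about training.

- **P1 (Local minima).** For which $N$ does every local minimizer satisfy $J_T\le\varepsilon^2\mu^2$, and does stability matter?
- **P2 (Local search).** Can this level be reached by local moves from an arbitrary initial model?

Sections 4 and 6 address P1, and Section 5 addresses P2.

## 4 Local Minima of Stable Koopman Models

A model with many states has a state direction that interacts only weakly with decaying data. We show that rotating this direction towards the residual lowers the loss.

### 4.1 Curvature of the simulation error

Let $V\in\mathcal V$ have $A$ Schur stable, and let $\xi\in\mathbb R^N$ be a unit vector. Define
$$h(z):=C(I-zA)^{-1}\xi,\qquad k(z):=zB^\top(I-zA^\top)^{-1}\xi .$$
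Comparing Fourier coefficients gives $\Theta^*h=\bar k$ on the circle. Thus $|h|=|k|$ there, and $\|h\|=\|k\|=1$. Let $g^i$ be the $i$-th row of $G=\Theta\star F$, and set
$$a:=h\star F,\qquad b^i:=k^\top\star g^i,$$
$$\delta:=\|a\|+\Big(\sum_i\|b^i\|^2\Big)^{1/2},\qquad w^2:=\int|h|^2|G|^2 .$$
For $i=1,\dots,n$, consider the curve in $\mathcal V$
$$V_i(s):=V+(\cos s-1)V\xi\xi^\top+\sin s\;V_\perp e_i\xi^\top .$$

**Lemma 1.** Let $q_i$ be the coefficient of $s^2$ in $\bar J_F(V_i(s))$. Then
$$\sum_iq_i\le-w^2+\delta^2+2n\delta(\delta+w).\tag{4}$$
If $h(0)=0$, the derivative of $CZ_F(V)$ along each curve at $s=0$ has norm at most $\delta$.

*Proof.* Put $Z_t:=\sum_j(A^\top)^jC^\top F_{t+j}$. Then
$$Z_t=V^\top\operatorname{col}(F_t,Z_{t+1}),\qquad G_t=V_\perp^\top\operatorname{col}(F_t,Z_{t+1}),\qquad a_t=\xi^\top Z_t .$$
Along $V_i(s)$, expand $Z_t(s)=Z_t+sZ_t'+s^2Z_t''+O(s^3)$. The first recursion gives
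$$Z_t'=A^\top Z_{t+1}'+\xi g^i_t,\qquad Z_t''=A^\top Z_{t+1}''+\xi\big(e_i^\top B^\top Z_{t+1}'-\tfrac12a_t\big).$$
Hence $Z_0'=\sum_t(A^\top)^t\xi g^i_t=Z_{hg^i}(V)$ and $B^\top Z'_{t+1}=b^i_t$. Since $\Theta\star(hg^i)=b^i$, F2 yields
$$hg^i=\mathcal OZ_0'+\Theta b^i,\qquad |Z_0'|^2=\|hg^i\|^2-\|b^i\|^2 .\tag{5}$$
Let $y_t:=\xi^\top A^tZ_0$. Solving the recursion for $Z''$ gives $\langle Z_0,Z_0''\rangle=\langle y,e_i^\top b^i-\frac12a\rangle$. Therefore
$$q_i=-\|hg^i\|^2+\|b^i\|^2+\langle y,a-2e_i^\top b^i\rangle .$$
Moreover, $y=h\star(F-\Theta G)=a-k^\top G$, so $\|y\|\le\delta+w$. Summing over $i$ proves (4).

The derivative of $CZ_0$ is $De_ia_0+CZ_0'$. If $h(0)=0$, evaluating (5) at $z=0$ gives $CZ_0'=-Db_0^i$. The last claim follows from $\|D\|_{\rm op}\le1$. $\square$

To use (4), we need $\delta\ll w$. The difficulty is that eigenvalues of $A$ may cluster near the circle. Then $h$ can concentrate where $G$ nearly vanishes, and $w$ can be arbitrarily small. The next lemma gives an estimate relative to $w$ that does not depend on the eigenvalues. Its proof uses classical potential theory [11].

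**Lemma 2.** Let $G$ have real coefficients, with $\|G\|_{1/\rho}\le1$ and $\|G\|\ge\sqrt2e^{-L}$. Then
$$\int\log^+(1/|G|)\le8\tau L .\tag{6}$$
For each $\ell\ge0$, there is a real Blaschke product $\mathcal B$ of degree at most $18\tau(8\tau L+\ell)+4\tau$ such that
$$\|u\|_\rho^2\le e^{-2\ell}\int|u|^2|G|^2\tag{7}$$
for every bounded analytic vector function $u$ divisible by $\mathcal B$.

*Proof.* Put $R=1/\rho$. Let $H$ be the Poisson integral in $|z|<R$ of the boundary values of $1+|G|^2$. Then $H\ge1+|G|^2$ and $\int H=H(0)\le2$. Hence some $\zeta$ on the unit circle satisfies $|G(\zeta)|^2\ge e^{-2L}H(\zeta)$.

The function $v:=\frac12\log H-\log|G|$ is superharmonic. It satisfies $v\ge\log^+(1/|G|)$ and $v(\zeta)\le L$. Let $\bar v(s)$ be its mean on $|z|=s$. Bounding the Poisson kernel from below gives
$$L\ge\frac{\sqrt R-1}{\sqrt R+1}\,\bar v(\sqrt R)\ge\frac{\bar v(\sqrt R)}{4\tau}.$$
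Since $\bar v$ is nonnegative and concave in $\log s$ for $s<R$, we have $\bar v(1)\le2\bar v(\sqrt R)$. This proves (6).

Divide the circle into $p=\lceil\pi\tau\rceil\le4\tau$ equal arcs $I_j$, centered at the $p$-th roots of unity $\zeta_j$. Put $\omega_j:=\int\mathbf 1_{I_j}(\ell+\log^+(1/|G|))$. Give $\mathcal B$ a zero of multiplicity $\lceil18\tau\omega_j\rceil$ at $\rho\zeta_j$. These zeros are symmetric under conjugation, and (6) gives the degree bound.

Let $|z|=\rho$ and $\zeta\in I_j$. As $|\zeta-\zeta_j|\le1-\rho\le|\zeta-z|$, we have $|\zeta_j-\rho z|\le3|\zeta-z|$. The Blaschke factor $\beta_j$ with zero $\rho\zeta_j$ therefore satisfies
$$-\log|\beta_j(z)|\ge\frac{1-|\beta_j(z)|^2}2=\frac{(1-\rho^2)^2}{2|\zeta_j-\rho z|^2}\ge\frac1{18\tau}\,\frac{1-\rho^2}{|\zeta-z|^2}.$$
The last fraction is the Poisson kernel. Let $o$ be the outer function with $|o|=\min(1,|G|)$ on the unit circle. Summing over $j$ gives $|\mathcal B|\le e^{-\ell}|o|$ on $|z|=\rho$. Consequently,
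$$\|u\|_\rho\le e^{-\ell}\|uo/\mathcal B\|_\rho\le e^{-\ell}\|uo\|,$$
which proves (7). $\square$

### 4.2 Error bound at local minimizers

**Theorem 1.** Consider K1 or K2 under Assumption 1. Let $\varepsilon\in(0,1]$ and
$$N\ge400\,n\tau^2\log(3/\varepsilon)+36\,n\tau\log(n\chi).\tag{8}$$
Let $(A,C,Z)$ be a local minimizer of $J_T$ such that
$$r(A)<1\ \text{ if }T=\infty,\qquad r(A)\le1-\frac{8N\log T}{T}\ \text{ if }T<\infty.\tag{9}$$
Then $J_T(A,C,Z)\le\varepsilon^2\mu^2$.

*Proof.* Suppose that $J_T>\varepsilon^2\mu^2$. Write $P_t:=CA^tZ$. Put $E_t:=X_t-P_t$ for $t<T$, and $E_t:=0$ otherwise.

A triple near a point of K2 that satisfies $CZ=X_0$ is similar to a nearby point of K2. We may therefore treat K2 as minimization over all triples with $\operatorname{rank}C=n$, subject to the regular constraint $CZ=X_0$. This formulation is invariant under similarity. Let $\Lambda$ be the multiplier in the Lagrangian $J_T-2\langle\Lambda,CZ-X_0\rangle$, regarded as a sequence supported at $t=0$. For K1, put $\Lambda=0$. Stationarity in $Z$ reads
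$$\sum_t(A^\top)^tC^\top(E+\Lambda)_t=0,\tag{10}$$
and for K2 this equation determines $\Lambda$.

*Step 1: the model is observable.* Otherwise, in suitable coordinates,
$$A=\begin{bmatrix}A_1&0\\A_{21}&A_2\end{bmatrix},\qquad C=[C_1\ \ 0],\qquad Z=\operatorname{col}(Z_1,Z_2).$$
Small changes of $A_2$ and $Z_2$ leave $E$ and $\Lambda$ unchanged, and they give other local minimizers. At each of these, the Lagrangian is stationary in the second block of $C$. That condition is affine in $Z_2$, and its linear part shows that every entry $e$ of $E+\Lambda$ satisfies $e(A_2)=0$. The same holds for $A_2+sI$ for all small real $s$. Since $e$ is analytic in the disc, $e=0$. For K2 we also have $E_0=0$. Thus $E=0$ in both classes, a contradiction.

By F1, we may now assume $V=\operatorname{col}(C,A)\in\mathcal V$.

*Step 2: a priori bounds.* Put $\eta:=\|A^T\|_{\rm op}$, with $\eta:=0$ if $T=\infty$. For finite $T$, condition (9) forces $T\ge\max(6,2N)$. In a complex Schur form, $A$ is a diagonal matrix of norm $r(A)$ plus a strictly triangular matrix of norm at most 2. Products containing $N$ strictly triangular factors vanish, so
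$$\eta\le(2T)^Nr(A)^{T-N}\le(2T)^NT^{-4N}\le e^{-2N}(2T)^{-N}.\tag{11}$$

The variation $A\mapsto sA$ is admissible in both classes and gives $\sum_tt\langle E_t,P_t\rangle=0$. By Cauchy–Schwarz,
$$\sum_{t<T}t|P_t|^2\le\sum_tt|X_t|^2\le\tau\mu^2/5 .$$
We also have $|P_0|\le\mu$. For K2 this follows from the constraint, and for K1 from the variation $Z\mapsto sZ$. Hence $|Z|^2=\|P\|^2\le(1+\tau/5)\mu^2+\eta^2|Z|^2$, which gives $|Z|^2\le\tau\mu^2$. For K2, the inequality $\sigma^2I\preceq X_0X_0^\top\preceq|Z|^2CC^\top$ then yields
$$\|(CC^\top)^{-1}\|_{\rm op}\le\tau\chi^2 .\tag{12}$$

*Step 3: the second-order condition.* Let $Q_t:=P_t$ for $t\ge T$, and $Q_t:=0$ otherwise. Then $\|Q\|\le\eta\sqrt\tau\mu$. The infinite-horizon loss for the data $X+Q$ is at least $J_T$, with equality at our model. So the model is a local minimizer of that loss too.

Put $F:=X+\Lambda+Q$. By (10), $Z=Z_F(V)$. Hence $E+\Lambda=\Theta G$ with $G=\Theta\star F$, and
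$$\|G\|^2=J_T+|\Lambda|^2 .\tag{13}$$

Take a unit vector $\xi$ with $h(0)=0$, and move along $V_i(s)$. For K1, use the initial condition $Z_F(V_i(s))$. For K2, add to it the smallest correction that restores $CZ=X_0$. By Lemma 1 and (12), the squared norm of this correction is at most $\tau\chi^2\delta^2s^2+O(s^3)$.

On admissible models, the losses for $F$ and for $X+Q$ differ by the constant $|\Lambda|^2$. Local minimality and F1 therefore give $q_i+\tau\chi^2\delta^2\ge0$ for every $i$. With (4),
$$w^2\le2n\delta w+(3n+n\tau\chi^2)\delta^2 .$$
Since $\tau\ge2$ and $\chi\ge1$, it follows that
$$w\le\theta\delta,\qquad\theta:=4n\sqrt\tau\chi .\tag{14}$$

*Step 4: a direction that violates (14).* Put $\hat\mu:=\mu+|\Lambda|$, $F^\circ:=X+\Lambda$ and $G^\circ:=\Theta\star F^\circ$. By F2,
$$\|G^\circ\|_{1/\rho}\le\|F^\circ\|_{1/\rho}\le\hat\mu,\qquad\|G-G^\circ\|\le\|Q\| .$$
By (13), $\|G\|\ge\varepsilon\hat\mu/\sqrt2$. By (8) and (11), $\|Q\|\le\varepsilon\hat\mu/5$. Thus $\|G^\circ\|\ge\varepsilon\hat\mu/2$.

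Apply Lemma 2 to $G^\circ/\hat\mu$ with
$$L=\log(3/\varepsilon),\qquad\ell=\log(24n\tau\chi),$$
so that $\sqrt\tau e^{-\ell}=1/(6\theta)$. Let $d$ be the degree of $\mathcal B$. Using $\log(24\tau)\le2\tau$, condition (8) gives
$$N>n(2d+1),\qquad N\ge8\tau L,\qquad N\ge\ell .$$
Requiring that $z\mathcal B$ divide $h$ and that $\mathcal B$ divide $k$ imposes at most $n(2d+1)$ real linear conditions on $\xi$. Choose a unit vector that satisfies them.

Define $w_\circ^2:=\int|h|^2|G^\circ|^2>0$ and $\nu:=\|h\|_\infty\|Q\|$. Split $F=F^\circ+Q$, and split $G$ accordingly. Then (1) and (7) give
$$w\ge w_\circ-\nu,\qquad\delta\le\sqrt\tau\hat\mu\,(\|h\|_\rho+\|k\|_\rho)+2\nu\le\frac{w_\circ}{3\theta}+2\nu .\tag{15}$$

We claim that $\nu\le w_\circ/(6\theta)$. This is trivial for $T=\infty$. For finite $T$, write $h=p/\det(I-zA)$, where $p$ is a vector polynomial of degree less than $N$. On the circle, the denominator has modulus at least $T^{-N}$, and its logarithmic mean is zero. Factoring scalar projections of $p$ gives $\|p\|_\infty\le2^N\exp\int\log|p|$. Hence $\|h\|_\infty\le(2T)^N\exp\int\log|h|$. Jensen's inequality and (6) now give
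$$w_\circ\ge\exp\int\log(|h||G^\circ|)\ge(2T)^{-N}e^{-N}\hat\mu\,\|h\|_\infty .$$
With (11), we obtain $\nu\le\sqrt\tau e^{-N}w_\circ\le w_\circ/(6\theta)$, as claimed.

By (15), $w\ge\frac56w_\circ$ and $\theta\delta\le\frac23w_\circ$. This contradicts (14). $\square$

**Remark 1.** For one scalar trajectory in K1 with $T=\infty$, geometric decay can also be deduced from the classical interpolation conditions by counting zeros. For $n,m\ge2$, stationarity is not enough. Take $X=\operatorname{diag}(1,p)$, where $p$ is a tiny rational function of degree $N$ with $\|p\|_{1/\rho}<\infty$. A minimal realization of $\operatorname{diag}(0,p)$ is stable and stationary, because the first row of $C$ and the first column of $Z$ both vanish. Its loss is close to $\mu^2$ for every $N$.

### 4.3 Direct parameterization and neural embeddings

The parameterization in [3] is
$$\mathcal A(L,R):=2(S_{11}+S_{22}+R-R^\top)^{-1}S_{21},\qquad S=LL^\top+\epsilon I,$$
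where $\epsilon>0$ is fixed and $S_{ij}$ are the $N\times N$ blocks of $S$. Its values are Schur stable. Let $T$ be finite, and take
$$A=r_0\,\mathcal A(L,R),\qquad\phi(x)=\operatorname{col}(x,W\vartheta(x)),$$
where $\vartheta$ is the last hidden layer of a network. The decoder $[I\ \ 0]$ is an exact left inverse of $\phi$, so no reconstruction loss is needed. Up to normalization, the lifted simulation error of [3] is
$$J_{\tt SE}:=\sum_j\sum_{t<T}|\phi(x_t^j)-A^t\phi(x_0^j)|^2 .$$

**Proposition 1.** Suppose that Assumption 1 and (8) hold for K2, and that $0<r_0\le1-8N\log T/T$. Consider a local minimizer of $J_{\tt SE}$ over $L$, $R$ and all network weights. If the $mT$ vectors $\vartheta(x_t^j)$ are linearly independent there, then $J_{\tt SE}\le\varepsilon^2\mu^2$.

*Proof.* We first show that $\mathcal A$ is an open map. Write $L=(LL^\top)^{1/2}U$ with $U$ orthogonal. For $s>1$ close to 1, the pair $((sS-\epsilon I)^{1/2}U,\,sR)$ is close to $(L,R)$ and has the same image. Its first component is invertible. Near this pair, $S_{21}$ can be varied freely with $S_{11}$ and $S_{22}$ fixed, which proves openness.

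Now freeze $\vartheta$. The linear map from $W$ to the matrices $\Psi_t:=[W\vartheta(x_t^j)]_j$, $t<T$, is onto and hence open. We therefore have a local minimizer, over $(A,\Psi_0,\dots,\Psi_{T-1})$, of
$$J_T(A,[I\ \ 0],Z)+\sum_{1\le t<T}\big|\Psi_t-[0\ \ I]A^tZ\big|^2,\qquad Z=\operatorname{col}(X_0,\Psi_0).$$
The second sum must vanish, and it can be kept at zero while $(A,\Psi_0)$ varies. Thus $J_{\tt SE}=J_T$, and $(A,\Psi_0)$ is a local minimizer in K2. Theorem 1 applies. $\square$

**Remark 2.** Linear independence of the features is a standard hypothesis for wide networks [10]. Here it requires distinct samples and width at least $mT$.

## 5 Local Search

A loss without bad local minima may still have bad valleys that run off to the boundary [16]. In this section we consider K1 with $T=\infty$. A finite record fits this setting after it is padded with the equilibrium.

### 5.1 Absence of bad valleys

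**Proposition 2.** Under Assumption 1 and (8), every connected component of every nonempty sublevel set $\{J_\infty<c\}$ in K1 contains a model with $J_\infty\le\varepsilon^2\mu^2$.

*Proof.* A component $\mathcal C$ is open. By Theorem 1, it suffices to show that the infimum over $\mathcal C$ is attained.

Observable pairs are dense, positive definite similarities form a connected set, and the loss is convex in $Z$. So there is a minimizing sequence in $\mathcal C$ with $V_j\in\mathcal V$ and $Z_j=Z_X(V_j)$. Pass to a subsequence with $V_j\to V$. By F3, the stable model $(A\Pi,C,Z_X(V))$ has loss $\inf_{\mathcal C}J_\infty$.

Let $\Pi_j\to\Pi$ be the corresponding spectral projections of $A_j$. The models $(A_j\Pi_j,C_j,\Pi_jZ_j)$ converge to this stable model, so their loss is eventually below $c$. The output is constant along
$$\big(A_j(\Pi_j+s(I-\Pi_j)),\,C_j,\,\Pi_jZ_j\big),\qquad0\le s\le1 .$$
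At $s=1$, convexity in $Z$ joins this path to $(A_j,C_j,Z_j)$ within the sublevel set. Hence these models, and their limit, belong to $\mathcal C$. $\square$

### 5.2 Regularized learning

Scale the data so that $\mu\le1$. For $0<\lambda\le1/n$, define on $\mathcal V$
$$J^\lambda(V):=\bar J_X(V)+\lambda\sum_t\rho^{2t}\big(n-|CA^t|^2\big).$$
The added term lies between $0$ and $\lambda n\tau$. By F3, every $V$ yields a stable model with loss $\bar J_X(V)$. We give $\mathcal V$ the metric induced by the Frobenius norm.

**Theorem 2.** Let $\varepsilon\in(0,1]$ and $N>2nd$, where
$$d:=\Big\lceil\tau\log\frac{36n\tau^{3/2}}{\varepsilon\sqrt\lambda}\Big\rceil .$$
At every $V$ with $\bar J_X(V)>\varepsilon^2$, the Hessian of $J^\lambda$ has an eigenvalue at most $-\gamma$, where $\gamma:=\lambda\varepsilon^2/(4n\tau)$. Consequently:

1. From almost every initial point, the gradient flow of $J^\lambda$ converges to a point with $\bar J_X\le\varepsilon^2$.
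2. From every initial point, the negative-curvature descent described below reaches such a point in $O(n^3\tau^{14}\lambda^{-3}\varepsilon^{-6})$ steps.

*Proof.* We have $J^\lambda=\bar J_F$, where $F$ consists of $X$ and the additional column blocks $\sqrt\lambda\,\rho^jz^jI_n$, $j\ge0$. Thus $|F_t|^2\le2\rho^{2t}$. Lemma 1 and its proof apply to countably many columns. By continuity and F3, it suffices to prove the curvature bound when $A$ is Schur stable.

Fix $\zeta$ on the circle and put $S_j:=\sum_{s\le j}\Theta_s\zeta^{-s}$. Since $\Theta_j\zeta^{-j}=S_j-S_{j-1}$, the additional columns give
$$|G(\zeta)|^2\ge\lambda\sum_j\rho^{2j}|S_j|^2\ge\frac\lambda4\|\Theta\|_\rho^2 .$$
By (1), $\varepsilon^2<\|\Theta\star X\|^2\le\tau\|\Theta\|_\rho^2$. Hence $w^2\ge\lambda\varepsilon^2/(4\tau)$ for every unit $\xi$.

Choose a unit $\xi$ with $h_t=k_t=0$ for $t<d$. Applying F2 to shifts of $F$ gives $\sum_{s\ge j}|G_s|^2\le\sum_{s\ge j}|F_s|^2\le2\tau\rho^{2j}$. By Cauchy–Schwarz, $\delta\le3\tau\rho^d\le w/(6n)$. Then (4) gives $\sum_iq_i\le-w^2/2$, so $2q_i\le-\gamma$ for some $i$. The curve $V_i(s)$ has unit speed, and its acceleration at $s=0$ is normal to $\mathcal V$. This proves the Hessian bound.

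The function $J^\lambda$ is real analytic on a compact manifold, so every gradient trajectory converges [7]. By the center-stable manifold theorem, the initial points attracted to critical points with a negative Hessian eigenvalue form a null set [6]. This proves the first consequence.

For the second, let $\Delta$ minimize the Hessian among unit directions with $V^\top\Delta=0$. These include the directions used above. Along
$$V(s)=\exp\big(s(\Delta V^\top-V\Delta^\top)\big)V,$$
the acceleration at $s=0$ is normal, and all derivatives of $V(s)$ have operator norm at most 1. The third derivative of $J^\lambda(V(s))$ is therefore bounded by
$$2\sum_{t,t'}(t+t'+2)^3\rho^{t+t'}\le48\tau^5=:K .$$
The better of the two steps $s=\pm2\gamma/K$ lowers $J^\lambda$ by at least $2\gamma^3/(3K^2)$. Since $0\le J^\lambda\le2\tau$, the step count follows. $\square$

## 6 Examples and Lower Bounds

We now show that neither the stability hypothesis nor the factor $\tau^2$ in Theorem 1 can be removed.

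**Theorem 3.** Let $N=nk$ with $k\ge2$. In each of the following cases there are data, with $m=n$ and $\chi\le2\sqrt n$, for which the statement holds in both K1 and K2.

1. For every finite $T\ge3k+1$, the loss $J_T$ has an unstable local minimizer with $J_T\ge\rho^6\mu^2/3$.
2. For $T=\infty$ and for all sufficiently large finite $T$, the loss $J_T$ has a local minimizer with $r(A)<\rho$ and
$$J_T\ge\frac{\rho^6}5\exp\Big(-\frac{72N}{n\tau^2}\Big)\mu^2 .$$

For $n\ge2$, the data can be chosen to be trajectories of a smooth contracting system on $\mathbb R^n$.

*Proof.* Choose distinct reals $a_1=0,a_2,\dots,a_k$ and nonzero reals $c_1=1,c_2,\dots,c_k$. Let $e$ be a nonzero real polynomial of degree less than $T$ with a triple zero at every $a_i$. With $0^0=1$, take
$$X_t=\Big(e_t+\sum_ic_ia_i^t\Big)I_n,\qquad t<T,$$
and consider the model $A=\operatorname{diag}(a_iI_n)$, $C=[I\ \cdots\ I]$, $Z=\operatorname{col}(c_iI_n)$. Its loss is $n\|e\|^2$.

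Every nearby model is similar to one with the same $C$ and with output $\sum_iA_i^tZ_i$, where $(A_i,Z_i)$ is near $(a_iI,c_iI)$. In these coordinates, the first variation of the output is
$$\sum_i\big(a_i^t\,\delta Z_i+c_i\,t\,a_i^{t-1}\delta A_i\big).$$
It is injective, because a confluent Vandermonde matrix with $T\ge2k$ rows has full column rank. The entries of the first and second variations are combinations of the sequences $\partial_a^ja^t|_{a=a_i}$, $j\le2$. All of these are orthogonal to $e$. Hence the gradient vanishes and the Hessian is positive definite.

Since $e_0=0$, we also have $CZ=X_0$. The model is therefore a local minimizer in K1 and, after a similarity, in K2. By the implicit function theorem, both minimizers persist under small perturbations of the data.

*Case 1.* Take $e(z)=(\rho z)^3\prod_{i\ge2}(1-z/a_i)^3$. Let $a_2,\dots,a_k$ be large, and then let $c_2,\dots,c_k$ be small. In the limit, $\mu^2\to2n$, $X_0\to I$ and $J_T\to n\rho^6$.

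*Case 2.* Take $a_2,\dots,a_k\in(\rho^2,\rho)$ and
$$e^\infty(z)=(\rho z)^3\prod_{i\ge2}\Big(\frac{\rho(z-a_i)}{1-\rho^2a_iz}\Big)^3 .$$
This function has modulus 1 on $|z|=1/\rho$. On the half circle $|z|=1$, $\operatorname{Re}z\le0$, each fraction has squared modulus at least $1-x$, where
$$x=(1-\rho^2)(1-\rho^6)\le\min(12/\tau^2,\,3/4).$$
As $1-x\ge e^{-2x}$ in this range, $\|e^\infty\|^2\ge\frac12\rho^6\exp(-72k/\tau^2)$. Obtain $e$ by replacing the reciprocal of the denominator with a long Taylor polynomial, and let $c_2,\dots,c_k$ be small. Again $\mu^2\to2n$ and $X_0\to I$, and the bound follows.

*Realization by a contracting system.* Let $n\ge2$. Perturb the data slightly in $\|\cdot\|_{1/\rho}$ so that the samples with $t<T_0$ are nonzero and lie on distinct rays from the origin, and all later samples vanish. Here $T_0=T$ if $T$ is finite, and $T_0$ is large otherwise. Surround the nonzero samples by small balls that lie in disjoint cones. Let $\beta_{tj}$ be a smooth function with values in $[0,1]$, supported in the ball around $x_t^j$ and equal to 1 at its center. Put
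$$f(x):=\sum_j\sum_{t<T_0}\beta_{tj}(x)\,x_{t+1}^j .$$
The data are trajectories of $f$. The image of each ball meets no ball other than the next one on the same trajectory, so $f^{T_0}\equiv0$. For any $\rho_0\in(0,1)$, the metric
$$M(x)=\sum_{t<T_0}\rho_0^{-2t}Df^t(x)^\top Df^t(x)$$
is uniformly bounded and certifies contraction with rate $\rho_0$. $\square$

**Remark 3.** For $\varepsilon\le1/(400n)$ and $\chi\le2\sqrt n$, Theorem 1 and Case 2 match up to absolute constants. The dimension needed to make all local minimizers satisfying (9) good has order $n\tau^2\log(1/\varepsilon)$. Without stability, Case 1 shows that no threshold independent of $T$ exists, although the global infimum still satisfies (3).

## 7 Conclusion

For exponentially decaying data and linear decoders, stability and overparameterization together remove the bad local minima of Koopman learning, and neither suffices alone. For small $\varepsilon$ and well-spread initial states, the required lifting dimension has order $n\tau^2\log(1/\varepsilon)$.

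The results concern the training loss, and the constants have not been optimized. They do not cover nonlinear decoders. On a finite horizon, Theorem 1 has content only when $T\ge8N\log T$, and it leaves open the stable local minimizers whose spectral radius lies within $8N\log T/T$ of one.
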